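# An Exact Roughness Threshold for Privacy Preservation in Diffusion Models of Time Series Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The noise inherent in a time series can make a late reading more private than the whole trajectory. Wang and Wu quantify this effect for a diffusion with a Gaussian start, a load pattern, and a boundedly perturbed quadratic potential. We determine exactly when such a guarantee can hold uniformly over load patterns, assuming, as they do, that only differences between neighboring patterns are bounded. The amplitude of the perturbation does not decide the matter. For perturbations with a concave modulus of continuity $\omega$, the criterion is $\int_0^1\omega(u)^2u^{-2}du<\infty$. If the integral diverges, the worst-case Rényi privacy loss of one reading equals that of the whole trajectory, even for scalar data and arbitrarily small perturbations. This disproves their bounded-perturbation guarantee for low resolution data. If it converges, the loss at each fixed Rényi order is at most quadratic in the sensitivities and discounts the past exponentially, with constants independent of the dimension, the horizon and the pattern.**

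***Index Terms*—Rényi Differential Privacy, Stochastic Differential Equation, Privacy Amplification, Lower Bound**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| OU | Ornstein–Uhlenbeck |
| RDP | Rényi differential privacy |
| SDE | stochastic differential equation |
| $F,\ C,\ \omega$ | perturbation, its amplitude bound, its modulus of continuity |
| $I(\omega)$ | $\int_0^1\omega(u)^2u^{-2}du$ |
| $D=(m,g)$ | private record: initial mean and load pattern |
| $\Delta,\ S(t)$ | initial sensitivity and pattern sensitivity |
| $R_\alpha$ | Rényi divergence of order $\alpha\in(1,\infty)$ |
| $\zeta$ | input path of the SDE |
| $K$ | constant that may change between occurrences |

## I. INTRODUCTION

Meter data fluctuate before any noise is added to them. Wang and Wu [1] proposed counting these fluctuations toward the privacy budget. They model the load by an SDE whose potential is a quadratic plus a perturbation $F$ with $|F|\le C$. For low resolution data they add a deterministic pattern that represents the consumer's habits. Their Lemma 2 states that a reading forgets the initial information exponentially fast, at a rate that depends on $F$ only through $C$.

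The potential is learned from data, so it matters which of its properties must be checked before the inherent noise can be trusted. We show that no bound on its amplitude is enough. We then find the exact continuity assumption under which a guarantee of this form holds.

### A. Related Works

Three lines of research are close to ours: guarantees for the last state of a noisy process, examples in which hiding the trajectory gains nothing, and SDEs with rough drift.

Hiding intermediate states amplifies privacy for convex and strongly convex losses [2], [3]. Bertazzi *et al.* [4] obtain time-uniform bounds for Lipschitz perturbations of strongly convex potentials. J. Lu and Y. Wang [5] prove dimension-free Rényi decay for drifts that are dissipative at large distances. Y. Lu [6] obtains such decay with linear dependence on the order for semiconvex potentials of this kind. These results allow non-quadratic confinement, but their constants depend on derivatives of the perturbation. Li *et al.* [7] prove a log-Sobolev inequality along the flow from the amplitude alone. It concerns one particular centered Gaussian start and no pattern.

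Annamalai [8] constructs a non-convex loss for which the last iterate of noisy gradient descent leaks as much as all the iterates. We borrow from that work the idea of storing information in high-order digits. That loss is free to exert large forces over long distances. Our potential must stay uniformly close to a fixed quadratic and obey a prescribed modulus of continuity.

The Hölder exponent $1/2$ for $F$ is familiar as the boundary of the Young regime for distributional drifts [9]. In fixed dimension, heat kernel bounds are known in this regime [10], [11], including a Sobolev endpoint [10]. At and beyond the Hölder endpoint, Kremp and Perkowski [12] show that two approximations of one drift can have different limits. The physical effect that we use is the stochastic Stokes drift [13], in its rocking ratchet form [14]. Our proofs also use Zvonkin's transformation [15], the Hairer–Mattingly contraction argument [16], and Gaussian hypercontractivity [17]. Interpolation is used to obtain Rényi decay in [5] as well.

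### B. Our Contributions

To our knowledge, the following results are new.

- *Exact Lower Bound:* If $I(\omega)=\infty$, one scalar reading can determine the entire noisy input path to any prescribed accuracy. Its worst-case RDP equals that of the trajectory (Theorem 1). The example uses a small but rapidly varying ripple in the load, shared by all records.
- *Lower Bound Without a Pattern:* If $I(\omega)=\infty$, vector data can retain all their initial information with no pattern at all. This happens in dimension two for distant starts. It also happens in high dimension for starts near the origin, unless the initial variance equals the unperturbed equilibrium variance (Theorem 2).
- *Converse:* If $I(\omega)<\infty$, amplification holds for all patterns, with dimension-free constants (Theorem 3). No bound on a derivative of $F$ enters. We do not optimize the decay rate or the dependence on the Rényi order.

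Section II fixes the model. Sections III and IV treat the two sides of the threshold, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. THE PRELIMINARIES

### A. Stochastic Differential Equation

**Definition 1.** *(Load Model)* Fix $T,\sigma>0$. A record is a pair $D=(m,g)$ with $m\in\mathbb R^d$ and $g\in L^2([0,T];\mathbb R^d)$. It generates the process

$$dX_t=\big(-X_t-\nabla F(X_t)+g(t)\big)dt+\sqrt2\,dW_t,\qquad X_0\sim\mathcal N(m,\sigma^2\mathrm{Id}),\tag{1}$$

where $W$ is a Brownian motion independent of $X_0$. The released reading is $X_T$, and its law is $\mu_D$.

**Remark:** The model of [1] has potential $\lambda_0x^2/\beta+F$, noise $\beta^{-1/2}dW$ and initial variance $1/\lambda_0$. Multiplying time by $2\lambda_0/\beta$, the state by $2\sqrt{\lambda_0}$, and $F$ by $2\beta$ turns it into (1) with $d=1$ and $\sigma=2$.

**Definition 2.** *(Perturbation Class)* A modulus is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. For $C\in(0,\infty]$, let $\mathcal F_d(\omega,C)$ consist of the smooth $F:\mathbb R^d\to\mathbb R$ with bounded first and second derivatives such that

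$$|F(x)|\le C,\qquad |F(x)-F(x')|\le\omega(|x-x'|)\quad\text{for all }x,x'.$$

The derivative bounds may depend on $F$. They only ensure that (1) has a classical solution.

### B. Privacy Preserving Mechanism

We write $R_\alpha(\mu\|\nu)=(\alpha-1)^{-1}\log\int(d\mu/d\nu)^\alpha d\nu$.

**Proposition 1.** *([18], [19])* The divergence $R_\alpha$ is nondecreasing in $\alpha$ and does not increase when one Markov kernel is applied to both arguments. On a Polish space it is jointly lower semicontinuous under weak convergence. Moreover,

$$R_\alpha(\mu\|\nu)\le\tfrac{\alpha-1/2}{\alpha-1}R_{2\alpha}(\mu\|\pi)+R_{2\alpha-1}(\pi\|\nu).\tag{2}$$

**Definition 3.** *(Worst-Case RDP)* Let $\Delta\ge0$ and $0\le S\in L^2[0,T]$. Two records are neighbors if $|m-m'|\le\Delta$ and $|g(t)-g'(t)|\le S(t)$. Let $\varepsilon_d(\omega,C)$ be the supremum of $R_\alpha(\mu_D\|\mu_{D'})$ over neighbors and over $F\in\mathcal F_d(\omega,C)$.

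The *input* of (1) is the path

$$\zeta_t=X_0+\int_0^tg(s)\,ds+\sqrt2\,W_t.\tag{3}$$

Let $\mathbb P_D$ be its law, and put $\|D\|^2=|m|^2/\sigma^2+\frac12\int_0^T|g|^2$. The Cameron–Martin formula gives $R_\alpha(\mathbb P_D\|\mathbb P_{D'})=\frac\alpha2\|D-D'\|^2$. The paths $X$ and $\zeta$ determine each other. Hence the exact cost of publishing the whole trajectory is

$$\varepsilon_{\rm path}=\frac{\alpha\Delta^2}{2\sigma^2}+\frac\alpha4\int_0^TS(t)^2dt,\tag{4}$$

and $\varepsilon_d(\omega,C)\le\varepsilon_{\rm path}$.

## III. LOWER BOUND FOR ROUGH PERTURBATIONS

### A. Drift Design

A weak traveling wave drags a Brownian particle along. A fixed sinusoid acts as a traveling wave if the load carries a sawtooth ripple whose jumps are exactly one wavelength. A wave of amplitude $\delta$ and frequency $k$ then produces a drift of order $\delta^2k$. The modulus allows $\delta\approx\omega(1/k)$, and the sum of $\omega(1/k)^2k$ over geometric frequencies diverges exactly when $I(\omega)=\infty$. The next lemma shows that all these scales can be driven at once.

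Let $d=1$. Call a measurable $B(t,x)$ a *drift* if $B(t,0)$ is bounded and $B$ is Lipschitz in $x$ uniformly in $t$. Let $X[B]$ solve $X_t=\zeta_t+\int_0^tB(s,X_s)ds$. Trigonometric polynomials are real-valued and may have arbitrary real frequencies.

**Lemma 1.** *Suppose $I(\omega)=\infty$. Let $B$ be a drift, $a$ a trigonometric polynomial, $J\subset[0,T]$ an interval, $v\in\{-1,1\}$ and $\eta>0$. There are trigonometric polynomials $G_n\in\mathcal F_1(\eta\omega,\eta)$ and functions $r_n\in C_c^\infty(0,T)$ with $|r_n|\le\eta$ such that*

$$X\big[B-G_n'(x)+\dot r_n(t)+r_n(t)\big]\longrightarrow X\big[B-v\mathbf 1_J(t)a(x)^2\big]$$

*uniformly on $[0,T]$, in $\mathbb P_0$-probability.*

### B. Reconstruction From One Reading

We use these drifts to round the state and multiply it by a large integer, many times in succession. The increments of the input become the digits of $X_T$.

**Theorem 1.** *Suppose $I(\omega)=\infty$, and let $T,\sigma,H,\eta>0$. There are a trigonometric polynomial $F\in\mathcal F_1(\omega,\eta)$, a ripple $r\in C_c^\infty(0,T)$ with $|r|\le\eta$, and a Borel map $\mathrm{Dec}:\mathbb R\to C[0,T]$ with the following property. For every scalar record $D=(m,g)$ with $\|D\|\le H$, the solution of (1) with pattern $g+\dot r+r$ satisfies*

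$$\Pr\big(\|\mathrm{Dec}(X_T)-\zeta\|_\infty>\eta\big)\le\eta,$$

*where $\zeta$ is the input (3) of $D$. Consequently, for all $d\ge1$, $C>0$, $\alpha>1$, $\Delta$ and $S$,*

$$\varepsilon_d(\omega,C)=\varepsilon_{\rm path}.\tag{5}$$

**Remark:** Take $S=0$, which is the case $\phi=0$ of [1, Lemma 2]. Reading the $\delta$ in that statement as the sensitivity $\Delta$, its bound in our units is $\varepsilon_{\rm path}\exp(-Te^{-2C})$. By (5), this is false for every $C,T,\Delta>0$, and no other factor below one can replace it. The proof in [1] alternates translations with the result of [7], but that result cannot be restarted from a translated law.

**Remark:** When $F=0$, the added pattern $\dot r+r$ changes the load by exactly $r$, so by at most $\eta$. Its slope is not bounded as $\eta\to0$. This is permitted in [1], where only differences of patterns are constrained.

### C. Data Without a Pattern

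The high resolution model of [1] has $g=0$. For vector data, some coordinates can serve as a clock and supply the ripple themselves.

**Theorem 2.** *Suppose $I(\omega)=\infty$. Let $C,T,\sigma>0$, $\Delta\ge0$, $\alpha>1$ and $g=g'=0$. In each of the following cases, the supremum of $R_\alpha(\mu_D\|\mu_{D'})$ over $n\ge1$ and $F\in\mathcal F_d(\omega,C)$ equals the initial divergence $\alpha\Delta^2/(2\sigma^2)$:*

*(a) $d=2$, $m=(\Delta,n)$ and $m'=(0,n)$;*

*(b) $\sigma\ne1$, $d=n+1$, $m=(\Delta,0,\dots,0)$ and $m'=0$.*

**Remark:** The start excluded in (b), namely $m'=0$ and $\sigma=1$, is exactly the one treated in [7]. Theorems 1 and 2 make no claim about scalar data without a pattern or about strongly convex potentials.

## IV. GUARANTEE FOR REGULAR PERTURBATIONS

### A. Comparison With the Unperturbed Process

Throughout this section, $I(\omega)<\infty$, the dimension is arbitrary, and $F\in\mathcal F_d(\omega,\infty)$. For a record $D$, let $\dot y=-y+g$ with $y(0)=m$. Then $Z=X-y$ satisfies

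$$dZ_t=\big(-Z_t-\nabla f_t(Z_t)\big)dt+\sqrt2\,dW_t,\qquad f_t=F(\cdot+y(t)),$$

with $Z_0\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Every $f_t$ has modulus $\omega$. Let $P_{s,t}$ be the transition operator of $Z$. With $\gamma$ a standard Gaussian vector, the OU semigroup is

$$Q_t\psi(x)=\mathbb E\,\psi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\gamma\big).$$

**Lemma 2.** *There are $h_0\in(0,1]$ and $K$, depending only on $\omega$, such that for $h\le h_0$ and bounded Borel $\psi$,*

$$|P_{s,s+h}\psi-Q_h\psi|\le Kh^{1/6}\big(Q_h\psi^2-(Q_h\psi)^2\big)^{1/2}.$$

**Lemma 3.** *There is $K$, depending only on $\omega$, such that for $s<t$, $\Lambda\ge1$ and Borel $\psi$ with $e^{-\Lambda}\le\psi\le1$,*

$$|\log P_{s,t}\psi-\log Q_{t-s}\psi|\le K\Lambda^{5/6}.\tag{6}$$

*In particular, the order-$\alpha$ divergences between $P_{s,t}(x,\cdot)$ and $Q_{t-s}(x,\cdot)$, in both directions, are bounded in terms of $\alpha$ and $\omega$ alone.*

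### B. Privacy Guarantee

Lemma 3 lets us transfer concentration and hypercontractivity from the OU process to $Z$. This yields decay of correlations.

**Lemma 4.** *There is $c\in(0,1]$, depending only on $\omega$, with the following property. If $p\in[2,\infty)$, $s\le t$, and $\Xi\in L^p$ is a centered function of $(Z_0,(W_u)_{u\le s})$, then*

$$\|\mathbb E[\Xi\mid Z_t]\|_p\le Ke^{-c(t-s)}\|\Xi\|_p,$$

*where $K$ depends only on $p,\sigma,\omega$.*

**Theorem 3.** *Suppose $I(\omega)<\infty$. There are $c=c(\omega)>0$ and $K=K(\alpha,\sigma,\omega)$ such that, for all $d,T,\Delta,S$ and all $C\in(0,\infty]$,*

$$\varepsilon_d(\omega,C)\le K\Big(\Delta^2e^{-cT}+\int_0^Te^{-c(T-t)}S(t)^2dt\Big).\tag{7}$$

**Remark:** As in [1], the bound has one term for initial information and one for pattern information. It does not require $F$ to be bounded.

## V. EXAMPLES

Theorems 1 and 3 leave no intermediate regime. The table holds for every $d$ and every $C>0$.

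| | $I(\omega)<\infty$ | $I(\omega)=\infty$ |
|---|---|---|
| $\omega(u)=u^\theta$ | $1/2<\theta\le1$ | $0<\theta\le1/2$ |
| $\omega(u)=\sqrt u\,\log^{-b}(1/u)$ near $0$ | $b>1/2$ | $b\le1/2$ |
| Loss when $S=0$ | at most $K\Delta^2e^{-cT}$ | exactly $\alpha\Delta^2/(2\sigma^2)$ |
| Loss when $\Delta=0$, $S$ is constant, $T\ge1$ | of order $S^2$ | exactly $\alpha S^2T/4$ |

In the last row, the lower bound of order $S^2$ comes from $F=0$. The two readings are then Gaussians of variance at most $\max(1,\sigma^2)$ whose means can differ by $S(1-e^{-T})$.

## VI. CONCLUSION

For a perturbed quadratic potential, releasing one reading instead of the trajectory improves worst-case privacy if and only if $I(\omega)<\infty$. A learned potential should therefore be certified through its continuity at small scales, since its amplitude certifies nothing in the worst case. The best decay rate in (7) and the best dependence on $\alpha$ remain open.

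## APPENDIX

### A. Proof for Lemma 1

Fix an integer $M\ge4$ and put $k_j=M^j$. Let $\nu$ bound the absolute frequencies of $a$. Take $N$ so large that $\kappa=k_N/4>\max(2\nu,1)$. In this proof $K$ depends only on $a,B,T$, and $o(1)$ refers to $N\to\infty$ with $M$ fixed.

*Step 1: the waves.* Let $s_j=\omega'(1/k_j)$, using right derivatives, and put $\bar\delta_j=(s_j-s_{j-1})/k_j\ge0$ for $j\ge1$. Any finite sum $\sum_j\bar\delta_j\min(1,k_ju)$ vanishes at $u=0$ and has right derivative at most $\omega'(u)$. It is therefore at most $\omega(u)$.

We claim that $\sum_j\bar\delta_j^2k_j=\infty$. Indeed,

$$s_jk_j^{-1/2}=s_0k_j^{-1/2}+\sum_{1\le i\le j}M^{-(j-i)/2}\,\bar\delta_ik_i^{1/2}.$$

If the claim failed, Young's convolution inequality would give $\sum_js_j^2/k_j<\infty$, and hence $\int_0^1\omega'^2<\infty$. This contradicts Hardy's inequality $I(\omega)\le4\int_0^1\omega'^2$.

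For any $\eta'>0$ we can thus scale down a long block of the $\bar\delta_j$ to obtain finitely many $\delta_j\ge0$, with $j\ge N$, such that

$$\sum_j\delta_j^2k_j=4,\qquad\sum_j\delta_j\min(1,k_ju)\le\eta'\omega(u).\tag{8}$$

In particular $\delta_j\le2k_j^{-1/2}$. Define

$$G(x)=a(x)\sum_j\delta_j\sin(k_jx)=\sum_kG_ke^{ikx}.$$

Then $G$ has modulus $K\eta'\omega$ and $\|G\|_\infty=o(1)$. So $G\in\mathcal F_1(\eta\omega,\eta)$ for small $\eta'$ and large $N$. Its frequencies lie in clusters of radius $\nu$ about the points $\pm k_j$. Within such a cluster, $\sum|G_k|\le K\delta_j$.

*Step 2: the ripple.* Write $\{x\}\in[0,2\pi)$ for the remainder of $x$ modulo $2\pi$. For $t\ge0$, set

$$r(t)=\mathbf 1_J(t)\sum_{j\ge N}\frac{\{vk_j^2t\}}{k_j},\qquad\chi_k(t)=\int_0^\infty e^{-u}e^{ik(r(t+u/k^2)-r(t))}du.$$

Then $|r|\le4\pi/k_N$, $|\chi_k|\le1$ and $\chi_{-k}=\overline{\chi_k}$.

Suppose $|k-k_j|\le\nu$. Since $k_j/k_i$ is an integer for $i\le j$, for $t\in J$ we have

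$$kr(t)\equiv vk_jt\sum_{N\le i\le j}k_i+O(M^{-1}+\nu/k_N)\pmod{2\pi}.$$

If $t$ and $t+u/k^2$ both lie in $J$, the phase in $\chi_k$ is therefore $vu+O((1+u)(M^{-1}+\nu/k_N))$ modulo $2\pi$. If both lie outside $J$, it is zero. One of these cases holds for all $u\le\kappa$, unless $t$ is within $1/k_N$ of an endpoint of $J$. Consequently, uniformly in $j$ and $k$,

$$\int_0^T|\chi_k-\chi|\,dt\le K/M+o(1),\qquad\text{where }\chi(t)=\frac1{1-iv\mathbf 1_J(t)}.\tag{9}$$

The polynomial $G$ has finitely many frequencies. By dominated convergence we may replace $r$ by a function in $C_c^\infty(0,T)$ with the same bound, keeping (9) for the positive frequencies of $G$. We do so from now on.

*Step 3: a corrector.* Define the weight

$$\Theta(\xi)=\xi^{1/4}+\sum_j\delta_j\min(k_j,\xi).$$

It is nondecreasing, $\Theta(\xi)/\xi$ is nonincreasing, and $\xi^{1/4}\le\Theta(\xi)\le K\xi^{1/2}$ for $\xi\ge1$. Also,

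$$\sum_{|k|\le2\xi}|kG_k|\le K\Theta(\xi),\qquad\sum_k\Theta(|k|)|G_k|\le K.\tag{10}$$

The first bound follows from the definition of $\Theta$. For the second, put $c_j=\delta_jk_j^{1/2}$ and use

$$\sum_{i,j}\delta_i\delta_j\min(k_i,k_j)=\sum_{i,j}c_ic_jM^{-|i-j|/2}\le3\sum_jc_j^2=12.$$

We work with series $\phi(t,z)=\sum_\xi\phi_\xi(t)e^{i\xi z}$. Here $\xi$ ranges over the countable group generated by the frequencies of $G$, and the coefficients are bounded and continuous on $[0,\infty)$. Let $\Pi$ keep the terms with $|\xi|\le\kappa$. Let $\mathcal H$ discard those terms and replace every other coefficient by $\int_t^\infty e^{-\xi^2(s-t)}\phi_\xi(s)ds$. When $\sum_\xi\|\phi_\xi\|_\infty<\infty$, the function $\mathcal H\phi$ is of class $C^{1,2}$ and

$$(\partial_t+\partial_z^2)\mathcal H\phi=\Pi\phi-\phi.$$

Put $b(t,z)=-G'(z+r(t))$. Consider the Banach space of series $w$ with $\Pi w=0$ and finite norm $\|w\|_*=\sum_\xi\Theta(|\xi|)\|w_\xi\|_\infty$. On this space,

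$$\|\partial_z\mathcal H(bw)\|_*\le\sum_\xi\|w_\xi\|_\infty\sum_{k:\,|k+\xi|>\kappa}|kG_k|\frac{\Theta(|k+\xi|)}{|k+\xi|}.$$

By (10), the terms with $|k|\le2|\xi|$ contribute at most $K\kappa^{-1/2}\Theta(|\xi|)$ to the inner sum. For the other terms $|k+\xi|\ge|k|/2$, so the fraction is at most $2\Theta(|k|)/|k|$. They contribute at most $K\le K\kappa^{-1/4}\Theta(|\xi|)$. Hence the map $w\mapsto\partial_z\mathcal H(bw)$ has norm at most $K\kappa^{-1/4}$.

Direct computation and (10) give

$$w^0:=\partial_z\mathcal Hb=\sum_kG_k\chi_k(t)e^{ik(z+r(t))},\qquad\|w^0\|_*\le K.$$

For large $N$, the equation $w=w^0+\partial_z\mathcal H(bw)$ therefore has a real solution with $\|w-w^0\|_*=o(1)$. Set $U=\mathcal H(b(1+w))$. Then $\partial_zU=w$ and $\|U\|_\infty+\|w\|_\infty\le K\kappa^{-1/4}$. Since $\Pi b=0$,

$$\partial_tU+\partial_z^2U+b(1+\partial_zU)=\Pi(bw).\tag{11}$$

*Step 4: the effective drift.* If $|k+\xi|\le\kappa<|\xi|$, then $|k|\le2|\xi|$. Thus (10) gives

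$$\|\Pi(b(w-w^0))\|_\infty\le K\|w-w^0\|_*=o(1).$$

The terms of $bw^0$ kept by $\Pi$ are exactly those that pair the cluster about $k_j$ with the cluster about $-k_j$. In these terms, replace the factor $k$ coming from $G'$ by $\pm k_j$. The error is at most $K\sum_j\delta_j^2=o(1)$. Next replace $\chi_k$ by $\chi$ for $k>0$ and by $\bar\chi$ for $k<0$. By (8) and (9), the error in $L^1([0,T];L^\infty)$ is at most $K/M+o(1)$.

With $x=z+r(t)$, what remains is

$$-\sum_j\delta_j^2k_j\,\Pi\Big[a(x)^2\cos(k_jx)\operatorname{Im}\big(\chi e^{ik_jx}\big)\Big]=-2a(x)^2\operatorname{Im}\chi=-v\mathbf 1_Ja(x)^2.$$

Since $\|r\|_\infty=o(1)$, we conclude that

$$\int_0^T\sup_z\big|\Pi(bw)(t,z)+v\mathbf 1_J(t)a(z)^2\big|\,dt\le K/M+o(1).\tag{12}$$

*Step 5: convergence.* Let $Z=X[B-G'+\dot r+r]-r$ and $\bar X=X[B-v\mathbf 1_Ja^2]$. Under $\mathbb P_0$, Itô's formula and (11) give

$$d\big(Z+U(t,Z)\big)=\big[\Pi(bw)+(1+w)\big(B(t,Z+r)+r\big)\big]dt+\sqrt2(1+w)\,dW.$$

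Subtract the equation for $\bar X$ and use (12). This yields

$$|Z_t-\bar X_t|\le K\int_0^t|Z_s-\bar X_s|ds+\frac KM+o(1)\big(1+\|\bar X\|_\infty\big)+\sqrt2\sup_{s\le T}\Big|\int_0^sw\,dW\Big|.$$

The last term tends to zero in $L^2$ by Doob's inequality. Apply Gronwall's inequality, let $N\to\infty$ and then $M\to\infty$, and take a diagonal sequence. ∎

### B. Proof for Theorem 1

We may assume $\eta\le1$. Consider the variables $X_T[-x-F'+\dot r+r]$, where $F\in\mathcal F_1(\omega,\eta)$ is a trigonometric polynomial and $r\in C_c^\infty(0,T)$ has $|r|\le\eta$. Let $\mathcal C$ be their closure in $\mathbb P_0$-probability.

*Step 1: available operations.* Every trigonometric polynomial $A$ equals $((A+1)/2)^2-((A-1)/2)^2$. So a finite sum $\sum_i\mathbf 1_{J_i}(t)A_i(x)$ consists of some number $q$ of signed squares. Remove them one at a time by Lemma 1 with parameter $\eta/q$, keeping the waves and ripples already introduced inside $B$. This shows that

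$$X_T\Big[-x+\sum_i\mathbf 1_{J_i}A_i\Big]\in\mathcal C.$$

The $1$-Lipschitz functions $P\sin(x/P)$ converge locally uniformly to $x$ as $P\to\infty$. Fix $\rho>0$. By Gronwall's inequality, $\mathcal C$ contains $X_T[B]$ whenever $B$ is piecewise constant in time with values of the form $p_1x+p_2\sin(2\pi x/\rho)$.

Let $A$ be such a field, and run $A/h$ for a time $h$. The product of the Lipschitz constant and the duration does not depend on $h$, and $\zeta$ is continuous. As $h\to0$, the effect therefore converges to an instantaneous application of the time-one flow of $A$.

*Step 2: storing digits.* Put $t_j=jT/n$, $\xi_0=\zeta_0$ and $\xi_j=\zeta_{t_j}-\zeta_{t_{j-1}}$ for $1\le j\le n$. Let $L\ge3$ be odd. Let $[x]$ be the nearest multiple of $\rho$, with ties rounded up.

At each of $t_0,\dots,t_{n-1}$, apply the time-one flow of $-p\sin(2\pi x/\rho)$ and then that of $x\log L$. Use zero drift in between. The second flow multiplies by $L$. As $p\to\infty$, the first converges to $[x]$ locally uniformly off $\rho(\mathbb Z+\frac12)$.

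Almost surely no $\xi_j$ lies in that exceptional set. By induction, the limiting state just after $t_j$ is $Y_j=L(Y_{j-1}+[\xi_j])\in\rho\mathbb Z$, where $Y_{-1}=0$. Hence $\mathcal C$ contains $Y=Y_{n-1}+\xi_n$, and

$$[Y]=\sum_{j=0}^nL^{n-j}[\xi_j].$$

If every $|[\xi_j]|<L\rho/2$, the integers $[\xi_j]/\rho$ are the balanced base-$L$ digits of $[Y]/\rho$. Define $\mathrm{Dec}(x)$ by reading the last $n+1$ such digits of $[x]/\rho$, multiplying them by $\rho$, and linearly interpolating their partial sums at the times $t_j$.

Let $\epsilon=\eta^2e^{-H^2}$. We make three choices, each of which fails with $\mathbb P_0$-probability at most $\epsilon/3$.

1. Choose $n$ so that the linear interpolant of $\zeta$ is within $\eta/2$ of $\zeta$. Set $\rho=\eta/(n+1)$, so that the total rounding error is at most $\eta/2$.
2. Choose $L$ so that every $|[\xi_j]|<L\rho/2$.
3. Choose $F$ and $r$ so that $[X_T]=[Y]$. This is possible because $Y\in\mathcal C$ and rounding is almost surely constant near $Y$.

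The set of inputs $E=\{\|\mathrm{Dec}(X_T)-\zeta\|_\infty>\eta\}$ then has $\mathbb P_0(E)\le\epsilon$. The second moment of $d\mathbb P_D/d\mathbb P_0$ is $e^{\|D\|^2}$. By the Cauchy–Schwarz inequality, $\mathbb P_D(E)\le\eta$ whenever $\|D\|\le H$.

*Step 3: the divergence.* Take $D=(\Delta,S)$ and $D'=(0,0)$. They remain neighbors after $\dot r+r$ is added to both patterns. As $\eta\to0$, the two laws of $\mathrm{Dec}(X_T)$ converge weakly to $\mathbb P_D$ and $\mathbb P_{D'}$. Data processing and lower semicontinuity give $\varepsilon_1(\omega,C)\ge\varepsilon_{\rm path}$. For $d>1$, run the construction in the first coordinate. ∎

### C. Proof for Theorem 2

Apply Theorem 1 with modulus $\omega/2$ and $\eta\le C$ to the scalar records $(\Delta,0)$ and $(0,0)$. The process $Z=X-r$ satisfies

$$dZ_t=\big(-Z_t-F'(Z_t+r(t))\big)dt+\sqrt2\,dW_t,\qquad Z_0=X_0,\quad Z_T=X_T.$$

For small $\eta$, the divergence between the two laws of $Z_T$ is as close to $\alpha\Delta^2/(2\sigma^2)$ as we wish. Fix such $F$ and $r$.

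Write points of $\mathbb R^d$ as $(z,y)$ with $z\in\mathbb R$, and define a clock $\varphi_n$ as follows.

- In case (a), put $\tilde r(e^{-t})=r(t)$ and $\varphi_n(y)=\tilde r(y/n)$.
- In case (b), put $\tilde r(1+(\sigma^2-1)e^{-2t})=r(t)$ and $\varphi_n(y)=\tilde r(|y|^2/n)$.

Extended by zero, $\tilde r$ is smooth and compactly supported. In both cases $\|\nabla\varphi_n\|_\infty\to0$. Since $\omega(2u)\le2\omega(u)$, the perturbation $F_n(z,y)=F(z+\varphi_n(y))$ belongs to $\mathcal F_d(\omega,C)$ for large $n$.

Let $(Z^n,Y^n)$ solve (1) with $F_n$ and no pattern. Let $O^n$ be the OU process with the same start and noise as $Y^n$. Then $|Y^n_t-O^n_t|\le\|F'\|_\infty\|\nabla\varphi_n\|_\infty$.

For each $t$, we have $O^n_t/n\to e^{-t}$ in case (a), and $|O^n_t|^2/n\to1+(\sigma^2-1)e^{-2t}$ in case (b), in probability. Bounded convergence gives

$$\mathbb E\int_0^T|\varphi_n(Y_t^n)-r(t)|\,dt\to0.$$

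Drive $Z^n$ and $Z$ by the same start and noise. Gronwall's inequality shows that $Z_T^n\to Z_T$ in probability for both records. Proposition 1 gives the lower bound, and (4) gives the upper bound. ∎

### D. Proof for Lemma 2

*Step 1: one insertion of the perturbation.* Let $f$ be any $f_t$, let $0<a,b\le1/2$, and put $\rho=\sqrt{\min(a,b)}$. We claim that

$$|Q_a(\nabla f\cdot\nabla Q_b\psi)|\le\frac{3\,\omega(\rho)}{\rho\sqrt b}\big(Q_{a+b}\psi^2\big)^{1/2}.\tag{13}$$

Put $V=\nabla Q_b\psi$. Differentiating the Gaussian kernel gives

$$V=\frac{\mathbb E[\psi\gamma]}{\sqrt{e^{2b}-1}},\qquad\nabla V=\frac{\mathbb E[\psi(\gamma\gamma^\top-\mathrm{Id})]}{e^{2b}-1},$$

where $\psi$ is evaluated at $e^{-b}x+\sqrt{1-e^{-2b}}\gamma$. For symmetric $A$ we have $\operatorname{Var}(\gamma^\top A\gamma)=2\|A\|_{\rm HS}^2$. Duality and the Cauchy–Schwarz inequality therefore give the dimension-free bounds

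$$|V|^2\le b^{-1}Q_b\psi^2,\qquad\|\nabla V\|_{\rm HS}^2\le b^{-2}Q_b\psi^2.\tag{14}$$

Split $f=f^{(1)}+f^{(2)}$, where

$$f^{(1)}(x)=\inf_{x'}\Big\{f(x')+\frac{\omega(\rho)}\rho|x-x'|\Big\}.$$

The function $f^{(1)}$ is $\omega(\rho)/\rho$-Lipschitz, so by (14) it contributes at most one third of the right side of (13). Concavity gives $\omega(u)\le\omega(\rho)(1+u/\rho)$, and hence $0\le f^{(2)}\le\omega(\rho)$.

Let $Y=e^{-a}x+\varsigma\gamma$, where $\varsigma^2=1-e^{-2a}\ge a$. Put $\Gamma=\gamma\cdot V(Y)/\varsigma-\operatorname{div}V(Y)$. Gaussian integration by parts gives

$$\mathbb E[\nabla f^{(2)}(Y)\cdot V(Y)]=\mathbb E[f^{(2)}(Y)\Gamma],\qquad\mathbb E\Gamma^2=\varsigma^{-2}\mathbb E|V(Y)|^2+\mathbb E\operatorname{tr}\big(\nabla V(Y)^2\big).$$

By (14), $\mathbb E\Gamma^2\le2\rho^{-2}b^{-1}Q_{a+b}\psi^2(x)$. Since $1+\sqrt2<3$, this proves (13).

*Step 2: summing the insertions.* It suffices to treat bounded continuous $\psi$. Such functions are dense in $L^2$ of the sum of the two kernels at any given point.

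Write $\mathcal B_t=-\nabla f_t\cdot\nabla$. Itô's formula gives

$$P_{s,s+h}\psi=Q_h\psi+\int_0^hP_{s,s+u}\mathcal B_{s+u}Q_{h-u}\psi\,du.$$

Iterate this identity. The $n$th term is the integral, over $t_0+\dots+t_n=h$, of

$$Q_{t_0}\mathcal BQ_{t_1}\cdots\mathcal BQ_{t_n}\psi,\tag{15}$$

with each $\mathcal B$ taken at the appropriate time. The remainder is at most $\|\psi\|_\infty\|\nabla F\|_\infty^n$ times the integral of $\prod_{i=1}^nt_i^{-1/2}$ over this simplex. That integral decays faster than exponentially in $n$, so the remainder tends to zero.

Define

$$\ell(t)=\frac{\omega(\sqrt t)}{\sqrt t}+t^{-1/6},\qquad q(t)=\frac{\ell(t)^2}{\sqrt t}.$$

Then $\ell$ decreases, $t^{3/2}q(t)$ increases, and $A_0:=\int_0^1q\le4I(\omega)+12$. This is the only place where the hypothesis $I(\omega)<\infty$ is used.

Split each $Q_{t_i}$ in (15) into two halves, and apply (13) to each factor $Q_{t_{i-1}/2}\mathcal BQ_{t_i/2}$. Pointwise bounds of the form $|\mathcal A\psi|\le K(Q_a\psi^2)^{1/2}$ compose: the constants multiply and the times add. So (15) is at most $(Q_h\psi^2)^{1/2}$ times

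$$\prod_{i=1}^n\frac{6\,\ell(\min(t_{i-1},t_i))}{\sqrt{t_i}}\le\prod_{i=1}^n\frac{6\,\ell(t_{i-1})\ell(t_i)}{\ell(h)\sqrt{t_i}}\le\Big(\frac6{\ell(h)}\Big)^n\frac{\prod_{i=0}^nq(t_i)}{q(h)}.$$

Some $t_i$ is at least $h/(n+1)$, and for that index $q(t_i)\le(n+1)^{3/2}q(h)$. Integrate over the other $n$ variables and sum over the choice of index. The $n$th term is then at most

$$(n+1)^{5/2}\big(6A_0h^{1/6}\big)^n(Q_h\psi^2)^{1/2}.$$

For small $h$, the terms with $n\ge1$ sum to at most $Kh^{1/6}(Q_h\psi^2)^{1/2}$. Applying this at $x$ to $\psi-Q_h\psi(x)$ proves the lemma. ∎

### E. Proof for Lemma 3

Put $u_\tau=Q_\tau\psi$. Then $\nabla\log u_\tau=(e^{2\tau}-1)^{-1/2}\bar\gamma$, where $\bar\gamma$ is the mean of a probability measure whose density with respect to the standard Gaussian is at most $e^\Lambda$. Jensen's inequality gives $\theta\cdot\bar\gamma\le\Lambda+|\theta|^2/2$ for every $\theta\in\mathbb R^d$. Therefore

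$$|\nabla\log u_\tau|\le\lambda(\tau):=\Big(\frac{2\Lambda}{e^{2\tau}-1}\Big)^{1/2}.$$

Let $h(\tau)=\min\{h_0,1/(4\lambda(\tau)^2)\}$ and $h\le h(\tau)$. By the Gaussian Poincaré inequality, the variance of $u_\tau$ under $Q_h$ is at most $2h\lambda^2Q_hu_\tau^2$. As $2h\lambda^2\le1/2$, it is at most $4h\lambda^2u_{\tau+h}^2$. Lemma 2 now gives

$$\Big|\frac{P_{t-\tau-h,t-\tau}u_\tau}{u_{\tau+h}}-1\Big|\le Kh^{2/3}\lambda(\tau)\le Kh_0^{1/6}.$$

Shrink $h_0$ so that the last quantity is at most $1/2$. Since $h(\tau)\le\min\{1,(e^{2\tau}-1)/8\}$, we have $\lambda(\tau)\le3\lambda(\tau+h(\tau))$. It follows that

$$\Big|\log\frac{P_{t-\tau-h,t-\tau}u_\tau}{u_{\tau+h}}\Big|\le Kh(\tau)^{2/3}\lambda(\tau)\le K\int_\tau^{\tau+h(\tau)}\big(\lambda+\lambda^{5/3}\big).$$

Start from a small $\tau_0>0$ and take steps $\tau_{i+1}=\tau_i+h(\tau_i)$, shortening the last one to end at $t-s$. Markov operators preserve pointwise inequalities, so the logarithmic errors add:

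$$|\log P_{s,t-\tau_0}u_{\tau_0}-\log u_{t-s}|\le K\int_0^\infty\big(\lambda+\lambda^{5/3}\big)\le K\Lambda^{5/6}.$$

By Lemma 2, $\|u_{\tau_0}-P_{t-\tau_0,t}\psi\|_\infty\to0$ as $\tau_0\to0$. This proves (6).

Let $\mu,\nu$ be the two kernels at $x$, in either order. Taking $\psi=\max(\mathbf 1_E,e^{-\Lambda})$ gives

$$\mu(E)\le e^{K\Lambda^{5/6}}\big(\nu(E)+e^{-\Lambda}\big).$$

Choose $\Lambda=1-\log\nu(E)$, or let $\Lambda\to\infty$ if $\nu(E)=0$. Then $\mu(E)\le K_p\nu(E)^{1-1/p}$ for every $p>1$. For $E=\{d\mu/d\nu>z\}$ this implies $\nu(E)\le(K_p/z)^p$. Hence every moment of $d\mu/d\nu$ is bounded in terms of its order and $\omega$. ∎

### F. Proof for Lemma 4

Write $\mu\approx\nu$ if, at each order, the Rényi divergences in both directions are bounded independently of $d$, $F$, the record and the times. This relation is transitive by (2). By Hölder's inequality it implies

$$\|\psi\|_{L^p(\mu)}\le K\|\psi\|_{L^{p'}(\nu)}\qquad(1\le p<p').\tag{16}$$

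Let $O$ be the OU process started from $\mathcal N(0,\sigma^2\mathrm{Id})$. Lemma 3 gives $\mathrm{Law}(Z_s)\approx\mathrm{Law}(O_s)$. Replacing first the transition kernel and then this marginal gives

$$\mathrm{Law}(Z_s,Z_t)\approx\mathrm{Law}(O_s,O_t).\tag{17}$$

*Step 1: bounded observables.* Following [16], for a constant $A>0$ chosen below, let

$$[\psi]_A=\sup_{x,x'}\frac{|\psi(x)-\psi(x')|}{A+|x-x'|}.$$

Suppose $\psi$ is bounded and $[\psi]_A\le1$. The infimal convolution used in Appendix D gives $\psi=\psi_1+\psi_2$, with $\psi_1$ $1$-Lipschitz and $0\le\psi_2\le A$.

Write $P=P_{s,s+1}$ and $u=|x-x'|$. Lemma 3, (16) and the Gaussian Poincaré inequality give $|P\psi_1-Q_1\psi_1|\le K_1$ for a constant $K_1=K_1(\omega)\ge1$. Hence

$$|P\psi(x)-P\psi(x')|\le e^{-1}u+2K_1+A\,\mathrm{TV}\big(P(x,\cdot),P(x',\cdot)\big).\tag{18}$$

If $u\ge20K_1$, the right side is at most $A+u/2$.

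If $u\le20K_1$, then $P(x,\cdot)\approx Q_1(x,\cdot)\approx Q_1(x',\cdot)\approx P(x',\cdot)$. So $P(x,E)\le KP(x',E)^{1/2}$ for all $E$, and the total variation distance is at most $1-\epsilon$ for some $\epsilon=\epsilon(\omega)>0$. With $A=4K_1/\epsilon$, the right side of (18) is at most $(1-\epsilon/2)A+u/2$.

The two cases give $[P\psi]_A\le e^{-c_0}[\psi]_A$ for some $c_0=c_0(\omega)\in(0,1]$. Therefore $[P_{s,t}\psi]_A\le Ke^{-c_0(t-s)}\|\psi\|_\infty$.

By (16), (17) and Gaussian concentration, a $1$-Lipschitz function of $Z_s$ has variance at most $K$. Splitting $P_{s,t}\psi$ as above, we obtain

$$|\operatorname{Cov}(\phi(Z_s),\psi(Z_t))|\le Ke^{-c_0(t-s)}\|\phi\|_\infty\|\psi\|_\infty.\tag{19}$$

*Step 2: gain of integrability.* Nelson's theorem [17] states that

$$\mathbb E|\phi(\gamma)\psi(\gamma')|\le\|\phi(\gamma)\|_{1+\varrho}\|\psi(\gamma')\|_{1+\varrho}$$

for jointly Gaussian standard vectors with cross-covariance $\varrho\,\mathrm{Id}$, $0\le\varrho\le1$. After normalization it applies to $(O_s,O_t)$ with $\varrho\le Ke^{-(t-s)}$.

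Let $p^*=p/(p-1)$ and $q=(p^*)^{1/3}$. There is $\tau_p$, depending only on $p$ and $\sigma$, such that $1+\varrho\le q$ whenever $t-s\ge\tau_p$. For such times, (16) and (17) give

$$\begin{aligned}\mathbb E|\phi(Z_s)\psi(Z_t)|&\le K\|\phi(O_s)\psi(O_t)\|_q\\&\le K\|\phi(O_s)\|_{q^2}\|\psi(O_t)\|_{q^2}\le K\|\phi(Z_s)\|_{p^*}\|\psi(Z_t)\|_{p^*}.\end{aligned}\tag{20}$$

*Step 3: interpolation.* Define $\mathcal A_{s,t}\phi=\mathbb E[\phi(Z_s)\mid Z_t]-\mathbb E\phi(Z_s)$. By (19), its norm from $L^\infty$ to $L^1$ is at most $Ke^{-c_0(t-s)}$. By (20), its norm from $L^{p^*}$ to $L^p$ is at most $K$ when $t-s\ge\tau_p$.

Apply the Riesz–Thorin theorem to the first bound and the case $p=3$ of the second. For $t-s\ge\tau_3$, the norm from $L^2$ to $L^2$ is at most $Ke^{-c(t-s)}$, where $c=c_0/4$.

For $t-s\ge\tau_3+\tau_p$, the Markov property gives $\mathcal A_{s,t}=\mathcal A_{t-\tau_p,t}\mathcal A_{s,t-\tau_p}$. Since $p^*\le2$, the same decay holds from $L^2$ to $L^p$. The Markov property also gives $\mathbb E[\Xi\mid Z_t]=\mathcal A_{s,t}\mathbb E[\Xi\mid Z_s]$, which proves the lemma for these times. For $t-s<\tau_3+\tau_p$, Jensen's inequality suffices after enlarging $K$. ∎

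### G. Proof for Theorem 3

Take $c$ from Lemma 4, and let $\mathcal S^2$ be the expression in parentheses in (7). For neighbors $D,D'$, the corresponding paths $y,y'$ satisfy

$$|y(T)-y'(T)|\le\Delta e^{-T}+\int_0^Te^{-(T-t)}S(t)\,dt\le2\mathcal S.$$

By (17), $\mu_D\approx\mathcal N(y(T),\sigma_T^2\mathrm{Id})$, where $\sigma_T$ lies between $1$ and $\sigma$. The same holds for $D'$. Two applications of (2) give, at every order,

$$R_\alpha(\mu_D\|\mu_{D'})\le K(1+\mathcal S^2).\tag{21}$$

This proves the theorem when $\mathcal S\ge1$.

Suppose $\mathcal S<1$. For $\theta\in[0,1]$, let $D_\theta=D'+\theta(D-D')$ and $L_\theta=d\mathbb P_{D_\theta}/d\mathbb P_{D'}$. The Cameron–Martin formula gives $\partial_\theta L_\theta=\Xi_\theta L_\theta$. In terms of the centered start and the Brownian motion under $\mathbb P_{D_\theta}$,

$$\Xi_\theta=\frac{(m-m')\cdot Z_0}{\sigma^2}+\frac1{\sqrt2}\int_0^T(g-g')\cdot dW.$$

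Split the integral over the intervals $J_i=[T-i-1,T-i]\cap[0,T]$, $i\ge0$. Each piece is a centered Gaussian variable determined by time $T-i$. Let $s_\theta=\mathbb E_{D_\theta}[\Xi_\theta\mid X_T]$. Lemma 4 and the Cauchy–Schwarz inequality give, for every $p\ge2$,

$$\|s_\theta\|_{L^p(\mu_{D_\theta})}\le K\Big(\Delta e^{-cT}+\sum_ie^{-ci}\|S\|_{L^2(J_i)}\Big)\le K\mathcal S.\tag{22}$$

Put $\rho_\theta=d\mu_{D_\theta}/d\mu_{D'}$. Conditioning $L_1-1=\int_0^1\Xi_\theta L_\theta\,d\theta$ on $X_T$ gives $\rho_1-1=\int_0^1s_\theta\rho_\theta\,d\theta$.

Fix an integer $p\ge\max(2,\alpha)$. Since $D_\theta$ and $D'$ are neighbors, (21) and (22) imply

$$\int|s_\theta\rho_\theta|^pd\mu_{D'}\le\Big(\int|s_\theta|^{2p}d\mu_{D_\theta}\Big)^{1/2}\Big(\int\rho_\theta^{2p-1}d\mu_{D'}\Big)^{1/2}\le K\mathcal S^p.$$

Thus $\|\rho_1-1\|_{L^p(\mu_{D'})}\le K\mathcal S$. Expand $(1+(\rho_1-1))^p$. The linear term integrates to zero, so $\int\rho_1^p\,d\mu_{D'}\le1+K\mathcal S^2$. Hence

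$$R_\alpha(\mu_D\|\mu_{D'})\le R_p(\mu_D\|\mu_{D'})\le K\mathcal S^2.\qquad∎$$

## REFERENCES

[1] H. Wang and C. Wu, "Privacy preservation for time series data in the electricity sector," *IEEE Transactions on Smart Grid*, DOI 10.1109/TSG.2022.3230685.

[2] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," in *FOCS*, 2018.

[3] R. Chourasia, J. Ye, and R. Shokri, "Differential privacy dynamics of Langevin diffusion and noisy gradient descent," in *NeurIPS*, 2021.

[4] A. Bertazzi, T. Johnston, G. O. Roberts, and A. Durmus, "Differential privacy guarantees of Markov chain Monte Carlo algorithms," in *ICML*, 2025.

[5] J. Lu and Y. Wang, "Long-time reverse transportation inequalities for non-globally-dissipative Langevin dynamics," arXiv:2512.18598.

[6] Y. Lu, "Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity," arXiv:2612.47142.

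[7] J. Li, X. Luo, and M. Qiao, "On generalization error bounds of noisy gradient methods for non-convex learning," in *ICLR*, 2020.

[8] M. S. M. S. Annamalai, "It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss," in *AISec*, 2024.

[9] F. Flandoli, E. Issoglio, and F. Russo, "Multidimensional stochastic differential equations with distributional drift," *Transactions of the American Mathematical Society*, vol. 369, 2017.

[10] X. Zhang and G. Zhao, "Heat kernel and ergodicity of SDEs with distributional drifts," arXiv:1710.10537.

[11] N. Perkowski and W. van Zuijlen, "Quantitative heat-kernel estimates for diffusions with distributional drift," *Potential Analysis*, 2023.

[12] H. Kremp and N. Perkowski, "Rough weak solutions for singular Lévy SDEs," arXiv:2309.15460.

[13] K. M. Jansons and G. D. Lythe, "Stochastic Stokes drift," *Physical Review Letters*, vol. 81, 1998.

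[14] I. Bena, M. Copelli, and C. Van den Broeck, "Stokes' drift: A rocking ratchet," *Journal of Statistical Physics*, vol. 101, 2000.

[15] A. K. Zvonkin, "A transformation of the phase space of a diffusion process that removes the drift," *Mathematics of the USSR-Sbornik*, vol. 22, 1974.

[16] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

[17] E. Nelson, "The free Markoff field," *Journal of Functional Analysis*, vol. 12, 1973.

[18] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Transactions on Information Theory*, vol. 60, no. 7, 2014.

[19] I. Mironov, "Rényi differential privacy," in *IEEE Computer Security Foundations Symposium*, 2017.
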